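# Lower bounds for enumerating the Nash equilibria of rank 1-games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bimatrix game $(A,B)$ has rank 1 if $A+B$ has rank at most 1. We construct three families of non-degenerate rank 1-games:

- $4\times n$-games with at least $n^2/3+n-1$ Nash equilibria;
- for fixed even $m$, $m\times n$-games with at least $(F_{m+1}-o(1))(n/m)^{m/2}$ equilibria, where $F_k$ is the $k$-th Fibonacci number;
- $n\times n$-games with $\Omega(2.035^n)$ equilibria.

For polytopes of fixed even dimension at least 4 with many facets, this improves the Amenta–Ziegler lower bound on the size of two-dimensional shadows. We also show that for fixed $m$, Theobald's parametric enumeration algorithm needs $\Theta(n^{\lceil m/2\rceil})$ steps in the worst case on generic $m\times n$-games of rank 1.

## 1. Introduction

The cost of enumerating the Nash equilibria of a bimatrix game is governed by two extremal quantities: the number of equilibria, and the number of bases which an algorithm visits in order to find them. For non-degenerate $n\times n$-games, the maximal number of equilibria lies between about $2.414^n$ and $2.598^n$ [9]. For $m\times n$-games with fixed $m$, it is asymptotically the vertex number given by the Upper Bound Theorem [4].

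Kannan and Theobald [5] classified games $(A,B)$ by the rank of $A+B$. A non-degenerate game of rank 0 has exactly one equilibrium. For rank 1, Theobald [12] gave a parametric simplex-type algorithm which lists all equilibria. He bounded its running time in terms of the product of the vertex numbers of the two best response polyhedra, and asked how far this analysis can be improved. At that time, the largest known number of equilibria of a non-degenerate $n\times n$-game of rank 1 was $2n-1$. Von Stengel [11] raised it to $2^n-1$ and asked whether $2^n$ can be exceeded.

Both extremal quantities are tied to *shadows*, that is, to projections of polytopes to a plane. The classical large shadows are those of deformed products of polygons [2], and von Stengel's games correspond to deformed cubes.

In this paper, we replace products by a gluing operation in which the pieces meet in three different ways. The numbers of equilibria are then multiplied as $3\times3$-matrices. Let $E(m,n)$ be the maximal number of equilibria of a non-degenerate $m\times n$-game of rank 1. Our main contribution consists of the bounds
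$$E(4,n)\ \ge\ \frac{n^2}{3}+n-1,\qquad E(m,n)\ \ge\ F_{m+1}\Big(\Big\lfloor \frac nm\Big\rfloor-1\Big)^{m/2}-1,\qquad E(n,n)=\Omega(2.035^n),$$
where in the second one $m$ is even and $n\ge 2m$. For comparison, products of polygons lead to $1/4$ in place of $1/3$, to $2^{m/2}$ in place of $F_{m+1}\approx 0.72\cdot 2.618^{m/2}$, and to $2$ in place of $2.035$. For $4\times n$-games of arbitrary rank, the leading constant is $1/2$.

We then turn to Theobald's question. For generic games, the number of steps of his algorithm is at most the *sum* of the two vertex numbers. For fixed $m$, its worst case is $\Theta(n^{\lceil m/2\rceil})$, even on games with a single equilibrium.

Section 2 collects notation and earlier results. In Section 3 we introduce blocks, glue them, and turn them into games. Sections 4 and 5 provide the blocks for games with few rows and for square games. Section 6 treats shadows and the parametric algorithm.

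## 2. Preliminaries

### 2.1. Bimatrix games

The best response polyhedra of an $m\times n$-game $(A,B)$ are
$$P=\{(x,\pi_2): x\ge0,\ B^Tx\le\pi_2\mathbf 1,\ \mathbf 1^Tx=1\},\qquad Q=\{(y,\pi_1): y\ge0,\ Ay\le\pi_1\mathbf 1,\ \mathbf 1^Ty=1\}.$$
We write $f_0(P)$ and $f_0(Q)$ for their vertex numbers. A point of $P\times Q$ is a *Nash equilibrium* if $x^T(\pi_1\mathbf 1-Ay)=0$ and $y^T(\pi_2\mathbf 1-B^Tx)=0$.

The game is *non-degenerate* if no mixed strategy has more pure best responses than its support has elements. This holds whenever $A$ and $B$ each avoid a certain algebraic hypersurface. A non-degenerate game has finitely many equilibria, and their number does not change under small perturbations (see [10]).

### 2.2. Earlier work on rank 1-games and shadows

Adsul, Garg, Mehta, Sohoni and von Stengel [1] showed that one equilibrium of a rank 1-game can be computed in polynomial time. They also showed that all equilibria lie on the solution path of a parametric linear program. Their paper contains the bound $E(n,n)\ge2^n-1$ from [11], which is the best published bound that we know of.

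Murty [8] and Goldfarb [3] constructed $d$-cubes having a shadow with $2^d$ vertices. For even $d$, Amenta and Ziegler [2] obtained $d$-polytopes with $r$ facets and a shadow with $(2r/d)^{d/2}$ vertices, whenever $2r/d\ge4$ is an even integer. In the other direction, the Upper Bound Theorem [7] implies that a pointed polyhedron of fixed dimension $d$ with $r$ facets has $O(r^{\lfloor d/2\rfloor})$ vertices.

### 2.3. The parametric algorithm

Let $A+B=bc^T$. The algorithm of [12] follows the optimal basis of
$$\mathrm{LP}(\xi):\quad \max\ \xi\,b^Tx-\pi_1-\pi_2\quad\text{subject to}\quad (x,\pi_2)\in P,\ (y,\pi_1)\in Q,\ c^Ty=\xi$$
while $\xi$ runs from $\min_jc_j$ to $\max_jc_j$. The equilibria are the optimal solutions of value 0. A *step* is a change of the optimal basis. When counting steps, we assume that $(A,b,c)$ is generic, so that this basis is unique for all but finitely many $\xi$.

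## 3. Blocks

### 3.1. Admissible sets

A *block of shift* $p\ge1$ is a real matrix $M$ with rows $M_0,\dots,M_{p+4}$ and any number of columns.

**Definition 3.1.** Let $s,t\in\{0,1,2\}$. A set $S$ of $p+t-s$ columns of $M$ is *admissible of type* $(s,t)$ if the following two conditions hold.

**(W)** The vectors $z=(z_s,\dots,z_{p+t})$ for which $w=\sum_iz_iM_i$ vanishes on $S$ form a line. For some $z$ on this line, $w$ is positive outside $S$, and
$$(-1)^sz_s>0,\qquad(-1)^tz_{p+t}>0.$$

**(U)** The triples $(u,\alpha,\beta)$ for which the vector $u$ vanishes outside $S$ and
$$M_iu=\alpha\,\delta_{i,s+2}-\beta\,\delta_{i,p+t+2}\qquad(s+2\le i\le p+t+2)$$
form a line. For some triple on this line, $u$ is positive on $S$, and $\alpha,\beta>0$.

We denote by $N(M)$ the $3\times3$-matrix whose entry $(s,t)$ counts the admissible sets of type $(s,t)$.

For $S\ne\emptyset$, condition (U) requires $M_{s+2}u>0>M_{p+t+2}u$ and $M_iu=0$ for the rows in between. For $S=\emptyset$ it always holds, with $\alpha=\beta$.

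**Example 3.2.** The block of shift 1 with rows $(2,-1)$, $(-1,2)$, $(1,1)$, $(-1,-1)$, $(0,0)$, $(0,0)$ has two admissible sets of type $(0,0)$. They are $\{1\}$ with $z=(1,2)$, and $\{2\}$ with $z=(2,1)$.

**Remark 3.3.** Both conditions are invariant under positive scaling of rows and columns. They are also open conditions. Indeed, each linear system has one more unknown than equations, so it has full rank, and its solution line depends continuously on $M$.

Consequently, a condition holds for a matrix $M(\varepsilon)$ with small $\varepsilon>0$ if the relevant rows, after positive scalings, converge to rows for which it holds. The scalings may be chosen differently for every set and for each of the two conditions. The same applies if some of the sign requirements are omitted.

### 3.2. Gluing

The scaling in the next proof is of the kind used for deformed products [2] and for unions of oriented matroids [6].

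**Lemma 3.4.** *Let $M$ and $M'$ be blocks of shifts $p$ and $p'$ with $r$ and $r'$ columns. Then there is a block $M''$ of shift $p+p'$ with $r+r'$ columns such that $N(M'')\ge N(M)N(M')$ entrywise.*

*Proof.* For small $\varepsilon>0$, set
$$M''_i=(\varepsilon^iM_i\mid M'_{i-p})\qquad(0\le i\le p+p'+4),$$
where undefined rows are zero. Given an index $q$, multiply the first $r$ columns by $\varepsilon^{-q}$, and multiply every row $i<q$ by $\varepsilon^{q-i}$. As $\varepsilon\to0$, row $i$ tends to
$$(M_i\mid0)\ \text{ if } i<q,\qquad(M_q\mid M'_{q-p})\ \text{ if } i=q,\qquad(0\mid M'_{i-p})\ \text{ if } i>q.\tag{3.1}$$

Let $S$ be admissible of type $(s,k)$ for $M$, and let $S'$ be admissible of type $(k,t)$ for $M'$. We claim that $S\cup S'$ is admissible of type $(s,t)$ for $M''$.

For (W), use (3.1) with $q=p+k$. The system splits into those of $S$ and of $S'$, which share only the variable $z_q$. In both given solutions this variable has sign $(-1)^k$. After positive scaling they combine to a solution with the required signs, and it is unique up to a factor.

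For (U), use (3.1) with $q=p+k+2$. Given $((u,u'),\alpha,\beta)$, put $\gamma=\alpha\delta_{q,s+2}-M_qu$. The system states precisely that $(u,\alpha,\gamma)$ solves the system of $S$ and that $(u',\gamma,\beta)$ solves the system of $S'$. The shared variable $\gamma$ is positive in both given solutions, so they combine in the same way.

By Remark 3.3, this proves the claim. The unions are distinct, because $S\cup S'$ determines $S$ and $S'$, and $|S|$ determines $k$. ∎

### 3.3. From blocks to games

As in [9, Proposition 2.1], one complementary pair will serve as the artificial equilibrium.

**Lemma 3.5.** *Let $m,n\ge1$. If a block with $m+n$ columns has $N\ge1$ admissible sets of the same type and of cardinality $m$, then $E(m,n)\ge N-1$.*

*Proof.* Let $(s,t)$ be the type, so that $p+t=s+m$. For $z\in\mathbb R^{m+1}$ put $w=\sum_{i=s}^{s+m}z_iM_i$, and let
$$U=\{u: M_iu=0\text{ for }s+3\le i\le s+m+1\}.$$
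Then $\dim U\ge n+1$. For $u\in U$, only the rows $s$, $s+1$, $s+2$ can contribute to the product $wu$. Hence the bilinear form $(z,u)\mapsto wu$ on $\mathbb R^{m+1}\times U$ has rank at most 3.

Fix an admissible set $S^*$ and list its columns first. After scaling the columns, its vectors are $w^*=(0,\mathbf 1)$ and $u^*=(\mathbf 1,0)$. By (W), the map from $z$ to the first $m$ entries of $w$ has a one-dimensional kernel, so it is onto. By (U), the same holds for the map from $u\in U$ to its last $n$ entries. Thus there are matrices $A,B\in\mathbb R^{m\times n}$ and linear coordinates $(x,\pi_2)$ on $\mathbb R^{m+1}$ and $(y,\pi_1)$ on $U$ such that
$$w=(x,\ \pi_2\mathbf 1-B^Tx),\qquad u=(\pi_1\mathbf 1-Ay,\ y).$$

Adding linear functions of $y$ and $x$ to $\pi_1$ and $\pi_2$ adds constants to the columns of $A$ and to the rows of $B$. We may therefore assume that the last row and the last column of $A+B$ are zero. Then the form
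$$wu=\pi_1\mathbf 1^Tx+\pi_2\mathbf 1^Ty-x^T(A+B)y$$
has rank $\operatorname{rank}(A+B)+2$. It follows that $(A,B)$ has rank 1.

Now let $S\ne S^*$ be another of the $N$ sets. Its vectors $w$ and $u$ are nonnegative and have complementary supports. The supports of $x$ and $y$ are $S^*\setminus S$ and $S\setminus S^*$, which are nonempty. Normalizing to $\mathbf 1^Tx=\mathbf 1^Ty=1$ gives a Nash equilibrium, and distinct sets give distinct equilibria.

By (W) and (U), each of these equilibria solves two nonsingular square systems and satisfies all other inequalities strictly. Hence they persist in the game $(A+Z,B-Z)$ for every small matrix $Z$. This game has rank 1, and it is non-degenerate for generic $Z$. ∎

## 4. Games with few rows

Fix integers $1\le h<g$, a large constant $K$, and then a small $\varepsilon>0$. We define a block of shift 2 with the $g+h+1$ columns
$$a_0,\ b_1,\ a_1,\ b_2,\ \dots,\ b_h,\ a_h,\ a_{h+1},\ \dots,\ a_g.$$
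Let $\kappa=1,2,\dots$ denote the position of a column in this list. The entries are as follows.

| | $M_0$ | $M_1$ | $M_2$ | $M_3$ | $M_4$ | $M_5$ | $M_6$ |
|---|---|---|---|---|---|---|---|
| $a_j$ | $\varepsilon^\kappa$ | $\kappa\varepsilon^\kappa$ | $(g-j)^2+1$ | $-1$ | $2j+1$ | $(-K)^j$ | $-1$ |
| $b_i$ | $\varepsilon^\kappa$ | $\kappa\varepsilon^\kappa$ | $K$ | $1$ | $-2i-2$ | $0$ | $-1$ |

Geometrically, the rows $0,1,2$ describe a convex chain $a_0,b_1,a_1,\dots$, and the rows $2,3,4$ describe a convex chain $a_0,a_1,a_2,\dots$. In a product, the two chains would use disjoint sets of columns.

**Lemma 4.1.** *The following sets are admissible, where $1\le i\le h$ and $l\in\{i-1,i\}$.*

| type | sets | number |
|---|---|---|
| $(2,0)$ | $\emptyset$ | $1$ |
| $(2,2)$ | $\{a_j,a_{j+1}\}$ with $0\le j<g$ | $g$ |
| $(0,0)$ | $\{a_l,b_i\}$ | $2h$ |
| $(0,2)$ | $\{a_l,b_i,a_j,a_{j+1}\}$ with $i<j<g$ | $h(2g-h-3)$ |

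*Proof.* We begin with (U), noting that $M_2>0>M_6$. For type $(2,2)$, take the weights $(K,1)$, which give $M_5u=0$ and $M_4u>0$. For type $(0,0)$, take the weights $(1,1)$, which give $M_3u=0$ and $M_4u=2l-2i-1<0$.

For type $(0,2)$, let $k\in\{j,j+1\}$ and put
$$\theta=\frac{i+\frac12-l}{k-l}\in\Big[\frac1{2g},1\Big).$$
Let $u^{(k)}$ have the weights $1$, $1-\theta$, $\theta$ on $b_i$, $a_l$, $a_k$. These two vectors span the solutions of $M_3u=M_4u=0$ supported on $S$. For $K>2g$, the number $M_5u^{(k)}$ has sign $(-1)^k$. Hence the solutions which also satisfy $M_5u=0$ form a line, spanned by a positive combination of $u^{(j)}$ and $u^{(j+1)}$.

We turn to (W). For type $(2,0)$, take $w=M_2$. For type $(2,2)$, take
$$w=M_2+z_3M_3+(g-j-\tfrac12)M_4,$$
with $z_3$ chosen such that $w$ has the entry $(k-j)(k-j-1)$ at every $a_k$. The entries at the $b_i$ are positive for large $K$. The solution is unique up to a factor, since $M_3$ and $M_4$ are independent on $S$.

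Finally, a set of type $(0,t)$ in the table consists of two consecutive positions $\nu,\nu+1$ and a set of type $(2,t)$ located after them. Let $\ell$ be the vector $w$ of the latter set. Replace the first two rows by
$$R_0=\varepsilon^{-\nu-1}(\nu M_0-M_1),\qquad R_1=\varepsilon^{-\nu}M_0,$$
and multiply each column $\kappa<\nu$ by $\varepsilon^{\nu+1-\kappa}$. In the limit $\varepsilon\to0$:

- $R_0$ has the entries $\nu-\kappa$ for $\kappa\le\nu+1$ and zeros afterwards;
- $R_1$ is the $\nu$-th unit vector;
- the other rows vanish before position $\nu$ and are unchanged from there on.

In this limit, the solutions form the line given by $w=\ell+\ell_{\nu+1}R_0-\ell_\nu R_1$, with $\ell$ set to zero before position $\nu$. This vector is positive outside $S$. For small $\varepsilon$, the corresponding coefficient of $M_0$ is $\varepsilon^{-\nu-1}(\nu\ell_{\nu+1}+o(1))>0$. The last coefficient has the same sign as in $\ell$. ∎

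With $F_1=F_2=1$, we obtain:

**Theorem 4.2.** *For all $n\ge1$,*
$$E(4,n)\ \ge\ \frac{n^2}3+n-1.$$
*For all even $m\ge2$ and all $n\ge2m$,*
$$E(m,n)\ \ge\ F_{m+1}\Big(\Big\lfloor\frac nm\Big\rfloor-1\Big)^{m/2}-1.$$

*Proof.* For the first bound, take $h=\lceil n/3\rceil$ and $g=n+3-h$. The block has $n+4$ columns. Write $3h=n+\delta$ with $\delta\in\{0,1,2\}$. The number of sets of type $(0,2)$ in Lemma 4.1 is
$$\frac{(n+\delta)(n+3-\delta)}3\ \ge\ \frac{n(n+3)}3,$$
and Lemma 3.5 applies.

For the second bound, put $h=\lfloor n/m\rfloor$ and $e=h-1$. Choose $m/2$ blocks with this $h$ and with parameters $g\ge h+1$, such that there are $m+n$ columns in total. Restricted to $s,t\in\{0,2\}$, each matrix $N(M)$ is entrywise at least
$$\begin{pmatrix}2e&e^2\\1&e\end{pmatrix}=e\,D\begin{pmatrix}2&1\\1&1\end{pmatrix}D^{-1},\qquad D=\operatorname{diag}(e,1).$$
The upper left entry of the $(m/2)$-th power of this matrix is $F_{m+1}e^{m/2}$. Lemma 3.4 yields a block of shift $m$ with at least that many admissible sets of type $(0,0)$. Now apply Lemma 3.5. ∎

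## 5. Square games

For square games we need a block with twice as many columns as its shift. Consider the block of shift 3 with the rows $M_0,\dots,M_7$ given by
$$M=\begin{pmatrix}
-1&0&0&0&-7\varepsilon&-8\varepsilon\\
\varepsilon&1&0&0&\varepsilon^2&\varepsilon^2\\
1&1&1&1&1&1\\
-4&3&-5&4&0&1\\
1&-2&4&1&3&-1\\
1&-3&-1&-1&9&-\varepsilon^{-1}\\
-1&-1&-1&-1&-1&\varepsilon^{-2}\\
-1&-1&-1&-1&-1&-1
\end{pmatrix}.$$
We write sets of columns as strings of digits.

**Lemma 5.1.** *For small $\varepsilon>0$, and after adding suitable multiples of $M_3$ to the first three rows, the following sets are admissible.*

| | $t=0$ | $t=1$ | $t=2$ |
|---|---|---|---|
| $s=0$ | 123, 124, 146, 156, 346, 356 | 1235, 1245 | 12356, 12456 |
| $s=1$ | 23, 24 | 235, 245 | 2356, 2456 |
| $s=2$ | 3, 4 | 35, 45 | 356, 456, 126, 136 |

Without the sets 126 and 136, the matrix of these numbers has largest eigenvalue exactly $2^3$. The gain over the cube is due to these two sets.

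*Proof. Step 1: condition (U).* The next table treats the sets with $t\le1$ which avoid column 6. It also treats the auxiliary sets 12 and 13, for which only (U) is claimed. It gives the weights of $u$ on $S$ and the values $(M_3u,M_4u,M_5u)$.

| type | $S$ | $u$ | values | $S$ | $u$ | values |
|---|---|---|---|---|---|---|
| $(2,0)$ | 3 | $(1)$ | $(-5,4,-1)$ | 4 | $(1)$ | $(4,1,-1)$ |
| $(1,0)$ | 23 | $(2,1)$ | $(1,0,-7)$ | 24 | $(1,2)$ | $(11,0,-5)$ |
| $(0,0)$ | 123 | $(2,11,5)$ | $(0,0,-36)$ | 124 | $(11,8,5)$ | $(0,0,-18)$ |
| $(2,1)$ | 35 | $(9,1)$ | $(-45,39,0)$ | 45 | $(9,1)$ | $(36,12,0)$ |
| $(2,1)$ | 12 | $(3,1)$ | $(-9,1,0)$ | 13 | $(1,1)$ | $(-9,5,0)$ |
| $(1,1)$ | 235 | $(39,9,14)$ | $(72,0,0)$ | 245 | $(12,9,5)$ | $(72,0,0)$ |
| $(0,1)$ | 1235 | $(4,7,1,2)$ | $(0,0,0)$ | 1245 | $(4,4,1,1)$ | $(0,0,0)$ |

In all these cases $M_2u>0>M_6u$. The required equations $M_iu=0$ are independent on $S$. This is immediate for $|S|\le3$. For the last line, it follows because $M_3,M_4,M_5$ are already independent on 123 and on 124.

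For the sets 146, 156, 346, 356 of type $(0,0)$, the solutions of $M_3u=M_4u=0$ are spanned by $(5,3,8)$, $(1,1,4)$, $(5,1,21)$, $(3,1,15)$, respectively. Here $M_5u<0$ for small $\varepsilon$.

Every set of type $(s,2)$ arises by adding column 6 to a set of type $(s,1)$ in the table. Multiply column 6 by $\varepsilon^2$. In the limit, its only nonzero entry is a 1 in the row $M_6$. Giving it the sum of the other weights therefore establishes (U).

*Step 2: condition (W), except for the sign of $z_3$.* Multiply $M_5$ by $\varepsilon$ and let $\varepsilon\to0$. Then $M_0,M_1,M_5$ become the signed unit vectors $-e_1,e_2,-e_6$. Consider the following vectors $\ell=z_2M_2+z_3M_3+z_4M_4$.

| zero set | $(z_2,z_3,z_4)$ | $\ell$ |
|---|---|---|
| 3 | $(5,1,0)$ | $(1,8,0,9,5,6)$ |
| 4 | $(4,-1,0)$ | $(8,1,9,0,4,3)$ |
| 35 | $(15,-1,-5)$ | $(14,22,0,6,0,19)$ |
| 45 | $(6,-1,-2)$ | $(8,7,3,0,0,7)$ |
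| 12 | $(5,3,7)$ | $(0,0,18,24,26,1)$ |
| 13 | $(11,3,1)$ | $(0,18,0,24,14,13)$ |

The first two lines settle type $(2,0)$, and the next two settle type $(2,1)$. Adding $\ell_6M_5$ to the last four vectors settles type $(2,2)$.

Now take one of the six solutions just obtained from the first four lines. Subtracting $\ell_2M_1$ gives a solution with $s=1$ and $z_1<0$. Adding $\ell_1M_0$ as well gives a solution with $s=0$ and $z_0>0$.

In each case, the zero set of $\ell$ determines its coefficients up to a factor, and these determine the coefficients of the unit vectors. So the solutions form a line.

Four sets of type $(0,0)$ remain. For these, divide $M_0$ and $M_1$ by $\varepsilon$ and $\varepsilon^2$, and multiply the columns 1 and 2 by $\varepsilon$ and $\varepsilon^2$. The first four rows tend to
$$\begin{pmatrix}-1&0&0&0&-7&-8\\1&1&0&0&1&1\\0&0&1&1&1&1\\0&0&-5&4&0&1\end{pmatrix}.$$
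The last three of these rows are independent on each of the four sets. The solutions are as follows.

| $S$ | $(z_0,z_1,z_2,z_3)$ | $w$ |
|---|---|---|
| 146 | $(3,3,28,-7)$ | $(0,3,63,0,10,0)$ |
| 156 | $(1,1,6,1)$ | $(0,1,1,10,0,0)$ |
| 346 | $(1,8,0,0)$ | $(7,8,0,0,1,0)$ |
| 356 | $(1,2,5,1)$ | $(1,2,0,9,0,0)$ |

*Step 3: the sign of $z_3$.* Fix $\varepsilon$ small enough for Steps 1 and 2. It remains to achieve $z_3>0$ when $t=0$. For $i=0,1,2$, replace $M_i$ by $M_i-(-1)^iL^{3-i}M_3$. We then obtain the same vectors $w$, with $z_3$ replaced by
$$z_3+\sum_{i=s}^2(-1)^iL^{3-i}z_i$$
and all other coefficients unchanged. Since $(-1)^sz_s>0$, this number is positive for large $L$.

Condition (U) is not affected. The only altered row which it involves is $M_2$, for $s=0$, and in that case $M_3u=0$. ∎

Gluing copies of this block gives:

**Theorem 5.2.** *We have $E(n,n)=\Omega(2.035^n)$. Moreover, $E(n,n)>2^n$ for every $n\ge33$.*

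*Proof.* By Lemma 5.1, $N(M)\ge2T$, where
$$T=\begin{pmatrix}3&1&1\\1&1&1\\1&1&2\end{pmatrix}.$$
Let $\tau_k$ be the upper left entry of $T^k$, and put $k=\lfloor n/3\rfloor$. Glue $k$ copies of $M$ and $n-3k$ copies of the block in Example 3.2. Lemmas 3.4 and 3.5 give
$$E(n,n)\ \ge\ 2^{n-2k}\tau_k-1.$$

The characteristic polynomial of $T$ yields $\tau_k=6\tau_{k-1}-8\tau_{k-2}+2\tau_{k-3}$. Thus $\tau_0,\dots,\tau_{11}$ are
$$1,\ 3,\ 11,\ 44,\ 182,\ 762,\ 3204,\ 13492,\ 56844,\ 239536,\ 1009448,\ 4254088.$$
Since $T$ is symmetric and positive definite, the ratios $\tau_{k+1}/\tau_k$ are nondecreasing. We have $\tau_{11}/\tau_{10}>4.214$ and $\tau_{11}>4^{11}+1$. Both assertions follow, because $2\cdot4.214>2.035^3$. ∎

## 6. Consequences for shadows and for the parametric algorithm

### 6.1. Shadows

**Proposition 6.1.** *For all $m,n\ge1$, there is an $m$-polytope with at most $m+n$ facets which has a shadow with at least $E(m,n)+1$ vertices.*

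*Proof.* Take an extremal game, with $A+B=bc^T$. By moving a constant from $A$ to $B$, we can assume $B>0$. Project the polytope $R=\{x\ge0:B^Tx\le\mathbf 1\}$ by $x\mapsto(\mathbf 1^Tx,b^Tx)$.

Let $(\bar x,\bar y)$ be an equilibrium with payoffs $\pi_1,\pi_2$. For $x\in R$ we have
$$(c^T\bar y)\,b^Tx-\pi_1\mathbf 1^Tx=x^TB\bar y-x^T(\pi_1\mathbf 1-A\bar y)\le1,$$
with equality at $\bar x/\pi_2$. Any point with equality forms, after normalization, an equilibrium with $\bar y$. Such points form a convex set and the game has finitely many equilibria, so $\bar x/\pi_2$ is the only one.

By the same convexity argument, distinct equilibria have distinct strategies $\bar x$. They therefore give distinct vertices of the shadow. The origin gives one more. ∎

Together with Theorem 4.2, this yields 4-polytopes with $r$ facets and shadows with $r^2/3-O(r)$ vertices. In every fixed even dimension $d\ge4$, the bound $(2r/d)^{d/2}$ of [2] is improved for $r\to\infty$ by a factor of at least $F_{d+1}/2^{d/2}$, which grows exponentially in $d$.

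### 6.2. The number of steps

The program $\mathrm{LP}(\xi)$ splits into two independent programs. Its value is $\varphi(\xi)-\psi(\xi)$, where
$$\varphi(\xi)=\max_{P}\,(\xi\,b^Tx-\pi_2),\qquad\psi(\xi)=\min\{\pi_1:(y,\pi_1)\in Q,\ c^Ty=\xi\}.$$
Both functions are convex and piecewise linear. For generic data, the linear pieces of $\varphi$ correspond to the optimal vertices of $P$, and those of $\psi$ to the optimal edges of $Q$. Hence the steps occur exactly at the breakpoints of $\varphi$ and $\psi$ inside the range of $\xi$.

Following [1], consider the $(m+1)$-dimensional polyhedron
$$P'=\{(x,\lambda,v):x\ge0,\ \mathbf 1^Tx=1,\ \lambda c-A^Tx\le v\mathbf 1\}.$$
By the minimax theorem, the convex conjugate of $\psi$ is
$$\psi^*(\lambda)=\min\{v:(x,\lambda,v)\in P'\}.$$
The linear pieces of $\psi$ correspond to the breakpoints of $\psi^*$. These are the vertices of the projection of $P'$ to the $(\lambda,v)$-plane.

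**Lemma 6.2.** *Suppose that an $(m+1)$-polytope $R$ with at most $m+n$ facets has a shadow with $N\ge3$ vertices. Then there is a generic $m\times n$-game of rank 1 with a unique equilibrium on which the algorithm takes at least $N-3$ steps.*

*Proof.* A small perturbation does not decrease the number of shadow vertices. We may thus assume that $R$ is simple and that the preimage of some edge of the shadow is an edge $G$ of $R$. Pass to the cone over $R$ in $\mathbb R^{m+2}$. The projection is then given by a three-dimensional space $\Lambda$ of linear forms.

Let $x_1,\dots,x_m$ be the forms defining the facets through $G$. Some form in $\Lambda$ is nonnegative on the cone and vanishes exactly on the face over $G$. It is a positive combination of the $x_i$, and after scaling it equals $\sum x_i$. Extend it by $\lambda$ and $v$ to a basis of $\Lambda$, such that $(\lambda,v)=(0,1)$ at a relative interior point of $G$.

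Then $(x,\lambda,v)$ are coordinates on $\mathbb R^{m+2}$. Every other facet form is positive at the chosen point, so it can be scaled to $v-\lambda c_j+(A^Tx)_j$. This defines $A$ and $c$, where we repeat a column if there are fewer than $n$.

The section of the cone with $\sum x_i=1$ is now $P'$. Its projection is a projective image of the shadow with one edge sent to infinity. Hence $\psi^*$ has at least $N-2$ breakpoints, and $\psi$ has at least $N-3$.

Perturb $(A,c)$ to generic data. Near each breakpoint, $\psi^*$ remains non-affine, so the number of breakpoints does not drop. The zero-sum game $(A,-A)$ is now non-degenerate and has a unique equilibrium. The same holds for $(A,-A+bc^T)$ with small generic $b$. ∎

We arrive at the following answer to the question in [12].

**Theorem 6.3.** *Consider the parametric algorithm on generic $m\times n$-games of rank 1.*

1. *It takes at most $f_0(P)+f_0(Q)$ steps.*
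2. *For fixed $m$, the maximal number of steps is $\Theta(n^{\lceil m/2\rceil})$.*
3. *For $m=n$, the maximal number of steps is $\Omega(2.035^n)$.*

*Both lower bounds hold for games with a unique equilibrium.*

*Proof.* Each linear piece of $\varphi$ comes from a vertex of $P$, and each breakpoint of $\psi$ comes from a vertex of $Q$. This proves (1).

The number of steps is also at most $f_0(P)+f_0(P')$. These pointed polyhedra have dimensions $m$ and $m+1$ and at most $m+n$ facets. The Upper Bound Theorem gives the upper bound in (2).

For the lower bounds, let $k\le m+1$ and take the polytope of Proposition 6.1 for $k\times(n-1)$-games. Form a pyramid over it $m+1-k$ times, each time projecting the apex into the shadow. Lemma 6.2 then yields at least $E(k,n-1)-2$ steps. For (2), choose $k=2\lceil m/2\rceil$ and apply Theorem 4.2. For (3), choose $k=n-1$ and apply Theorem 5.2. ∎

For the exponent in (2), the polytopes of [2] could also be used in Lemma 6.2. Note that the number of equilibria is at most $f_0(P)=O(n^{\lfloor m/2\rfloor})$. For even $m$, the worst-case number of steps thus has the same order as the largest possible output. For odd $m$, it is larger by a factor of order at least $n$.

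## 7. Conclusion and outlook

We have constructed rank 1-games with more equilibria than products of polygons provide, and we have determined the worst-case order of the parametric algorithm for a fixed number of rows. We do not know whether our constants are optimal. For $E(4,n)$, the leading constant lies between $1/3$ and $1/2$. For $E(n,n)$, the base of the exponential lies between $2.035$ and $\sqrt{27}/2\approx2.598$.

A single block with a larger growth rate would improve the latter bound through Lemmas 3.4 and 3.5. The main open question is whether non-degenerate square games of rank 1 have exponentially fewer equilibria, in the worst case, than games of arbitrary rank.
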